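# A SHORT PROOF OF THE SIGN-RANK LOWER BOUND FOR AC⁰

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_m(x,y)=\bigwedge_{i=1}^m\bigvee_{j=1}^{m^2}(x_{ij}\wedge y_{ij})$. Razborov and Sherstov proved that every real matrix with the sign pattern of $[f_m(x,y)]_{x,y}$ has rank $2^{\Omega(m)}$. We give a short proof of this theorem from first principles. It uses no dual polynomial for OR, no interpolation bounds, no linear programming duality, and no pattern matrices. The hard distribution is sampled directly, by adding noise to the classical argument of Minsky and Papert.

The proof also dispenses with Forster's theorem on isotropic position. We show that the consequence needed for sign-rank follows in a few lines from scaling a positive matrix to be doubly stochastic.

**Key words.** Sign-rank; unbounded-error communication; constant-depth circuits; matrix scaling.

**AMS subject classifications.** 68Q11, 68Q17

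## 1. Introduction

A real matrix $R$ *sign-represents* a $\pm1$ matrix $A$ if $A_{xy}R_{xy}>0$ for all $x,y$. The smallest rank of such an $R$ is the *sign-rank* of $A$. Lower bounds on this quantity are difficult because nothing is assumed about the magnitudes of the entries of $R$. Forster [7] proved the first strong bound for an explicit matrix. Razborov and Sherstov [11] proved the first exponential bound for a function in $\mathsf{AC}^0$, and their theorem is the subject of this paper.

**THEOREM 1.1** (Razborov and Sherstov). *Let $f_m(x,y)=\bigwedge_{i=1}^m\bigvee_{j=1}^{m^2}(x_{ij}\wedge y_{ij})$. Then*
$$\operatorname{sign-rank}\big([f_m(x,y)]_{x,y}\big)\;\geqslant\;2^{\lfloor m/2^{15}\rfloor-1}\;=\;2^{\Omega(m)}.$$

Our contribution is a simpler proof. We have not optimized the constant.

**1.1. Communication, learning, and circuits.** By a result of Paturi and Simon [10], Theorem 1.1 says that $f_m$ has unbounded-error communication complexity $\Omega(m)$. Hence $\Sigma_2^{cc}\not\subseteq\mathsf{UPP}^{cc}$, which answered a question of Babai, Frankl, and Simon [1]. The theorem also gives exponential lower bounds on the dimension complexity of DNF formulas and on the size of threshold-of-majority circuits for $\mathsf{AC}^0$. See [11] for these deductions.

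**1.2. Earlier proofs.** The proof in [11] follows a program of Sherstov [13] and has three stages.

1. Find a distribution that is *smooth* (not too small on most inputs) and makes the Minsky–Papert function $\bigwedge_i\bigvee_j z_{ij}$ orthogonal to all low-degree polynomials.
2. Convert it to a matrix of small spectral norm, using the spectrum of pattern matrices [12].
3. Deduce a sign-rank bound from Forster's theorem [7], which moves vectors in general position into isotropic position.

In [11] the first stage is nonconstructive. It combines an interpolation bound, an extrapolation lemma on the hypercube, symmetrization, and linear programming duality. Bun and Thaler [4] extended the result to a wider class of functions. The simplest earlier proof that we know is due to Sherstov and Wu [14, §5.1]; see also the survey [5, §10.5]. It builds the distribution explicitly, starting from a dual polynomial for OR, and retains the second and third stages.

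**1.3. Our proof and techniques.** We keep the idea of playing smoothness against orthogonality, but need none of the machinery just listed.

The first stage becomes a sampling procedure. Minsky and Papert [9] consider inputs whose $i$th block has $(t-2i+1)^2$ true variables. The function then alternates between true and false as $t$ increases. We draw $t$ from a binomial distribution and replace the $i$th block by a uniformly random one *with probability proportional to the same quantity* $(t-2i+1)^2$. The noise thus vanishes exactly when the block has to be false. Its rate is a polynomial in $t$, so the degree argument of [9] survives. Finally, the probability that all blocks are replaced is only exponentially small in the number of blocks, and this is smoothness.

For the second stage, we let each variable be an equality test over an alphabet of constant size. The matrix then has the form $[F(x+y)]_{x,y}$, and Parseval's identity is all the spectral theory that we need. A single formula, (3.1), handles both the low-order and the high-order characters.

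For the third stage, we rescale a sign-representation so that its rows and columns all have the same Euclidean norm. One application of Jensen's inequality then gives Forster's bound on the average margin, with no loss.

We have not found the noise construction or this derivation of Forster's bound in the literature. The other ingredients are borrowed. The Minsky–Papert inputs are also used in [11, Lemma 3.4]. Damping high-order characters with a constant-size gadget is the idea behind pattern matrices [12]. Chattopadhyay and Mande [6] used Fourier analysis to bound the sign-rank of a function built from equalities. The average-margin view of Forster's method is developed in [8], and Bun and Juvekar [3] bound the average margin by averaging over a symmetry group, as we do in Theorem 5.2. Scaling the squared entries of a matrix was used for rank lower bounds by Barak, Dvir, Wigderson, and Yehudayoff [2].

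## 2. Preliminaries

We write $+1$ for "true" and $-1$ for "false." The opposite convention negates the matrix and gives the same sign-rank. We put $[n]=\{1,\dots,n\}$ and write $\|\cdot\|$ for the Euclidean norm. The symbol $\mathbf E_x$ denotes the average over a uniformly random $x$.

**2.1. Matrix scaling.** We need the simplest case of Sinkhorn's theorem. The variational proof is standard (cf. [16]), and we include it for completeness.

**PROPOSITION 2.1** (Sinkhorn [15]). *For every square matrix $P$ with positive entries, there are positive reals $a_x,b_y$ such that all row and column sums of $[a_xP_{xy}b_y]_{x,y}$ equal $1$.*

*Proof.* For nonzero vectors $a\geqslant0$, let
$$\Phi(a)=\frac{\prod_x a_x}{\prod_y\sum_x a_xP_{xy}}.$$
This function is continuous and unchanged when $a$ is multiplied by a positive scalar. By compactness of the simplex it attains a maximum, necessarily at a point $a$ with positive coordinates. Put $b_y=1/\sum_xa_xP_{xy}$, so that the column sums are $1$. The equation $\partial\ln\Phi/\partial a_x=0$ reads $1/a_x=\sum_yP_{xy}b_y$, so the row sums are $1$ as well. □

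**2.2. Fourier transform over $\mathbb Z_2^n$.** A *character* of $\mathbb Z_2^n$ is a homomorphism $\chi:\mathbb Z_2^n\to\{-1,+1\}$. Every nontrivial character has mean zero. For a function $g$ on $\mathbb Z_2^n$ with values in $\mathbb R$ or $\mathbb R^r$, let $\hat g(\chi)=\mathbf E_x[g(x)\chi(x)]$. Then $g=\sum_\chi\hat g(\chi)\chi$, and Parseval's identity states that $\sum_\chi\|\hat g(\chi)\|^2=\mathbf E_x\|g(x)\|^2$.

**2.3. Finite differences.** The operator $p(t)\mapsto p(t)-p(t+1)$ annihilates constants and lowers the degree of every other polynomial. Applying it $N$ times gives
$$\sum_{t=0}^N(-1)^t\binom Nt p(t)=0\qquad(\deg p<N).\tag{2.1}$$

## 3. A result on a single block

Fix a positive integer $d$, which will be the number of blocks. Set
$$\Gamma=\mathbb Z_2^{14},\qquad q=|\Gamma|=2^{14},\qquad \epsilon=\frac1{q-1},\qquad W=4d^2,\qquad k=qW.$$
A *block* is a string in $\Gamma^k$. A character of $\Gamma^k$ is a product of $k$ characters of $\Gamma$, one per coordinate. Its *order* is the number of nontrivial factors.

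For $w\in\{0,1,\dots,W\}$, define a distribution $\nu_w$ on blocks as follows.

- With probability $w/W$, output a uniformly random string. Call such a block *noisy*.
- Otherwise, output a uniformly random string among those with exactly $w$ coordinates equal to $0\in\Gamma$.

**LEMMA 3.1.** *Let $\chi$ be a character of $\Gamma^k$ of order $s$. There is a polynomial $p_\chi$ of degree at most $2s$ such that*
$$\mathbf E_{z\sim\nu_w}[\chi(z)]=p_\chi(w)\quad\text{and}\quad|p_\chi(w)|\leqslant(2\epsilon)^s\qquad(w=0,1,\dots,W).$$

*Proof.* If $s=0$, take $p_\chi=1$. Otherwise, noisy blocks contribute zero to the expectation. In a block that is not noisy, the set $T$ of zero coordinates is a uniformly random $w$-subset of $[k]$. Given $T$, the other coordinates are independent and uniform on $\Gamma\setminus\{0\}$.

Let $S$ be the set of coordinates where $\chi$ has a nontrivial factor. Given $T$, the factor at $j\in S$ has mean $1$ if $j\in T$ and mean $-\epsilon$ if $j\notin T$. In both cases this is $\epsilon(q\mathbf 1_{j\in T}-1)$. Multiplying over $j\in S$, expanding, and averaging over $T$, we obtain
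$$\mathbf E_{z\sim\nu_w}[\chi(z)]=\Big(1-\frac wW\Big)\,\epsilon^s\sum_{J\subseteq S}(-1)^{s-|J|}\,q^{|J|}\,\mathbf P[J\subseteq T].\tag{3.1}$$
Here
$$\mathbf P[J\subseteq T]=\prod_{l=0}^{|J|-1}\frac{w-l}{k-l}$$
is a polynomial in $w$ of degree $|J|$. Hence (3.1) is a polynomial in $w$ of degree at most $s+1\leqslant2s$. Moreover, $\mathbf P[J\subseteq T]\leqslant(w/k)^{|J|}\leqslant q^{-|J|}$, so each of the $2^s$ terms of the sum has absolute value at most $1$. □

## 4. A smooth distribution with small bias

Let $G=(\Gamma^k)^d$, a group isomorphic to $\mathbb Z_2^{14kd}$. Define $F:G\to\{-1,+1\}$ by
$$F(z)=\bigwedge_{i=1}^d\bigvee_{j=1}^k(z_{ij}=0).$$

**THEOREM 4.1.** *There is a random pair $(z,\sigma)\in G\times\{-1,+1\}$ such that*
$$\mathbf P[z=a]\geqslant 2^{-5d}/|G|\qquad\text{for every }a\in G,\tag{4.1}$$
$$\mathbf P[\sigma\neq F(z)]\leqslant d\,e^{-4d^2},\tag{4.2}$$
$$|\mathbf E[\sigma\chi(z)]|\leqslant2^{-6d}\qquad\text{for every character }\chi\text{ of }G.\tag{4.3}$$

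*Proof.* Let $t$ be the number of heads in $2d$ fair coin tosses, and let $\sigma=(-1)^t$. Given $t$, draw the blocks $z_1,\dots,z_d$ independently, with
$$z_i\sim\nu_{w_i(t)},\qquad w_i(t)=(t-2i+1)^2\leqslant W.$$

*Proof of* (4.1). The event that $t=0$ and all blocks are noisy has probability
$$4^{-d}\prod_{i=1}^d\Big(\frac{2i-1}{2d}\Big)^2\geqslant(4e^2)^{-d}\geqslant2^{-5d}.$$
The first inequality is the midpoint rule for a concave function: $\frac1d\sum_i\ln\frac{2i-1}{2d}\geqslant\int_0^1\ln\xi\,\mathrm d\xi=-1$. Conditioned on this event, $z$ is uniform on $G$.

*Proof of* (4.2). If $t$ is odd, then $w_i(t)=0$ for some $i$. That block is never noisy and has no zero coordinate, so $F(z)=-1=\sigma$. If $t$ is even, then $w_i(t)\geqslant1$ for all $i$. Thus $F(z)=+1=\sigma$ unless some noisy block has no zero coordinate. This has probability at most $d(1-1/q)^k\leqslant d\,e^{-4d^2}$.

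*Proof of* (4.3). Write $\chi(z)=\prod_i\chi_i(z_i)$, and let $s$ be the sum of the orders of the $\chi_i$. By Lemma 3.1,
$$\mathbf E[\chi(z)\mid t]=p(t),\qquad\text{where } p(t)=\prod_{i=1}^dp_{\chi_i}(w_i(t)).$$
The polynomial $p$ has degree at most $4s$, and $|p(t)|\leqslant(2\epsilon)^s$ for $t=0,1,\dots,2d$. Now
$$\mathbf E[\sigma\chi(z)]=4^{-d}\sum_{t=0}^{2d}(-1)^t\binom{2d}tp(t).$$
If $s<d/2$, this is zero by (2.1). If $s\geqslant d/2$, its absolute value is at most $(2\epsilon)^s\leqslant(2^{-12})^{d/2}=2^{-6d}$. □

## 5. Forster's bound by matrix scaling

The next lemma is implicit in Forster's work [7], where it is derived from the isotropic position theorem. We prove it directly.

**LEMMA 5.1.** *Let $A$ be a square $\pm1$ matrix of sign-rank $r$. Then there are unit vectors $u(x),v(y)\in\mathbb R^r$ such that $A_{xy}\langle u(x),v(y)\rangle>0$ for all $x,y$, and*
$$\mathbf E_{x,y}\,|\langle u(x),v(y)\rangle|\geqslant\frac1r.$$

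*Proof.* Let $R$ be a matrix of rank $r$ that sign-represents $A$. Multiplying rows and columns by positive numbers preserves both rank and signs. By Proposition 2.1 applied to $[R_{xy}^2]_{x,y}$, we may therefore assume that every row and every column of $R$ has mean square $1$.

Choose a basis $e_1,\dots,e_r$ of the column space of $R$, orthonormal for the inner product $\mathbf E_x[g(x)g'(x)]$. Let $e(x)=(e_1(x),\dots,e_r(x))$, and let $v(y)$ be the coordinate vector of column $y$ in this basis. Then
$$R_{xy}=\langle e(x),v(y)\rangle,\qquad\|v(y)\|^2=\mathbf E_xR_{xy}^2=1,\qquad\mathbf E_x\|e(x)\|^2=r.$$
Since $R$ has no zero entries, $e(x)\neq0$. Put $u(x)=e(x)/\|e(x)\|$. The inner products $\langle u(x),v(y)\rangle$ have the required signs and lie in $[-1,1]$. By Jensen's inequality,
$$\mathbf E_{x,y}|\langle u(x),v(y)\rangle|\;\geqslant\;\mathbf E_{x,y}\langle u(x),v(y)\rangle^2\;=\;\mathbf E_x\frac{\mathbf E_yR_{xy}^2}{\|e(x)\|^2}\;=\;\mathbf E_x\frac1{\|e(x)\|^2}\;\geqslant\;\frac1r.\qquad\square$$

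The following consequence plays the role of [11, Theorem 5.1].

**THEOREM 5.2.** *Let $F:\mathbb Z_2^n\to\{-1,+1\}$ be any function, and let $r$ be the sign-rank of $[F(x+y)]_{x,y}$. Let $\beta,\gamma,\delta>0$. Suppose that a random pair $(z,\sigma)\in\mathbb Z_2^n\times\{-1,+1\}$ satisfies*
$$\mathbf P[z=a]\geqslant\gamma2^{-n},\qquad\mathbf P[\sigma\ne F(z)]\leqslant\delta,\qquad|\mathbf E[\sigma\chi(z)]|\leqslant\beta$$
*for all points $a$ and all characters $\chi$. Then $r\geqslant\gamma/(\beta+2\delta)$.*

*Proof.* Take $u,v$ from Lemma 5.1 and define
$$h(a)=\mathbf E_x\langle u(x),v(x+a)\rangle.$$
Every term of this average has sign $F(a)$, so there is no cancellation. Hence
$$F(a)h(a)=|h(a)|\leqslant1,\qquad\mathbf E_a|h(a)|\geqslant1/r.\tag{5.1}$$
Substituting $y=x+a$ shows that $\hat h(\chi)=\langle\hat u(\chi),\hat v(\chi)\rangle$. By the Cauchy–Schwarz inequality and Parseval's identity,
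$$\sum_\chi|\hat h(\chi)|\leqslant\Big(\sum_\chi\|\hat u(\chi)\|^2\Big)^{1/2}\Big(\sum_\chi\|\hat v(\chi)\|^2\Big)^{1/2}=1.\tag{5.2}$$
We now use the three hypotheses in turn:
$$\begin{aligned}
\gamma/r&\leqslant\mathbf E[F(z)h(z)]&&\text{by (5.1)}\\
&\leqslant\mathbf E[\sigma h(z)]+2\delta&&\text{since }|h|\leqslant1\\
&=\sum_\chi\hat h(\chi)\,\mathbf E[\sigma\chi(z)]+2\delta\\
&\leqslant\beta+2\delta&&\text{by (5.2).}\qquad\square
\end{aligned}$$

## 6. Main result

It remains to combine the two theorems.

**THEOREM 1.1** (Restated). *The matrix $[f_m(x,y)]_{x,y}$ has sign-rank at least $2^{\lfloor m/2^{15}\rfloor-1}$.*

*Proof.* Put $d=\lfloor m/2^{15}\rfloor$. The claim is trivial for $d\leqslant1$, so assume $d\geqslant2$. Then $2d\,e^{-4d^2}\leqslant2^d\cdot2^{-8d}\leqslant2^{-6d}$. For the function $F$ of Section 4, Theorems 4.1 and 5.2 give
$$\operatorname{sign-rank}\big([F(x+y)]_{x,y\in G}\big)\geqslant\frac{2^{-5d}}{2^{-6d}+2d\,e^{-4d^2}}\geqslant2^{d-1}.$$
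This matrix is a submatrix of the matrix of $f_m$. Indeed,
$$F(x+y)=\bigwedge_{i=1}^d\;\bigvee_{(j,c)\in[k]\times\Gamma}\big((x_{ij}=c)\wedge(y_{ij}=c)\big),$$
and each OR has fan-in $kq=(2qd)^2\leqslant m^2$. Encode $x\in G$ as an $m\times m^2$ Boolean array $\tilde x$ as follows. For $i\leqslant d$, row $i$ lists the truth values of $x_{ij}=c$ over all pairs $(j,c)$, padded with false entries. The remaining rows are entirely true. Then $F(x+y)=f_m(\tilde x,\tilde y)$ for all $x,y\in G$. Passing to a submatrix cannot increase sign-rank, so the theorem follows. □

*Remark 6.1.* Lemma 5.1 also yields Forster's spectral bound for an $N\times N$ sign matrix $A$, with the same constant. If $\lambda$ is the spectral norm of $A$, then $N^2/r\leqslant\sum_{x,y}A_{xy}\langle u(x),v(y)\rangle\leqslant N\lambda$, whence $r\geqslant N/\lambda$. The lemma does not recover the isotropic position theorem itself. That theorem controls $\mathbf E_x\langle u(x),v\rangle^2$ for every unit vector $v$, whereas we control only its average over the columns.

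## 7. Open problems

Razborov and Sherstov [11] asked whether high threshold degree always implies high sign-rank for the associated pattern matrix. A general lifting theorem of this kind is still unknown; see [3] for a recent discussion. Our noise construction uses a special feature of the Minsky–Papert argument: each block is false at a single value of $t$, so a quadratic noise rate can vanish there. Which other threshold degree lower bounds can be made smooth in the same way? In particular, can the near-optimal sign-rank bounds for $\mathsf{AC}^0$ in [14] be proved by a direct sampling argument?
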